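\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\FE}{\mathfrak{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Exact Tail Exponents for Weibull Random Tensors]{Mean Field Theory and Exact Tail Exponents for Weibull Random Tensors and Polynomials of Fixed Degree}
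\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a polynomial of bounded degree in $N$ i.i.d.\ standardized random variables whose two tails are $\exp(-(a+o(1))t^\alpha)$, where $0<\alpha<2$. We prove that if a deviation from the mean has probability $e^{-p}$ with $p/N^{\alpha/2}\to\infty$, then $p$ is given by the naive mean-field variational problem, up to factors $1+o(1)$ in the exponent and in the size of the deviation. Nothing is assumed about the coefficients. The threshold $N^{\alpha/2}$ is optimal. For all $p\to\infty$, uniformly in $N$, we reduce the exponent with the same accuracy to a mean-field problem in which the remaining randomness consists of Gaussian and two-point variables. Both formulas apply to every Euclidean function of a simple or symmetric random tensor of fixed order. For $\alpha=2$, both can fail when $p$ is proportional to $N$.
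\end{abstract}

\maketitle

\section{Introduction}

A concentration inequality bounds the exponent of a tail probability up to an unspecified constant. For sums of i.i.d.\ variables much more is known. Cram\'er's theorem identifies the exponent for light tails, and Nagaev's theorem \cite{Nagaev} identifies it for stretched exponential tails. These theorems also say how a deviation is produced and where one mechanism gives way to another.

This paper proves theorems of that kind for polynomials. The motivating examples are \textbf{Euclidean functions} $f(X)=\|AX\|_H$, where $A$ is a linear map into a Hilbert space, of \textbf{simple random tensors}
\[
X=x_1\otimes\cdots\otimes x_d ,
\]
whose factors $x_k\in\R^n$ are independent and have i.i.d.\ coordinates. Vershynin \cite{Vershynin} proved concentration for such functions when the coordinates are sub-gaussian. Heavier tails were considered by Sambale \cite{Sambale} and Zhao \cite{Zhao}.

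\subsection{Heavy tails}
For coordinates with tails at most $e^{-ct^\alpha}$, $1\le\alpha\le2$, the main bound in \cite{Zhao} has a Gaussian regime, a stretched exponential regime, and an additive error of order $\exp(-cn^{\alpha/2})$. That paper asks about the sharp constants, the true position of the transition, and symmetric tensors $x^{\otimes d}$. The answers depend on $A$. Since $f(X)^2$ is a polynomial in the coordinates, the underlying problem is to find the tail exponent of an arbitrary polynomial.

The natural guess is the \emph{naive mean-field} formula: move each coordinate separately, pay the one-dimensional cost of doing so, and optimize. For light tails this guess is false in general, as spin glasses show, and the known theorems that justify it place structural conditions on the function. We show that heavy tails make such conditions unnecessary. This happens precisely for probabilities below the scale $\exp(-n^{\alpha/2})$ at which the bound of \cite{Zhao} stops improving.

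\subsection{New results}
Let $\bx=(\xi_1,\dots,\xi_N)$ consist of independent copies of a variable $\xi$ with
\begin{equation}\label{eq:tail}
\E\xi=0,\qquad \E\xi^2=1,\qquad
\lim_{t\to\infty}\frac{\log\PP(\xi>t)}{t^\alpha}=\lim_{t\to\infty}\frac{\log\PP(\xi<-t)}{t^\alpha}=-a,
\end{equation}
where $0<\alpha<2$ and $0<a<\infty$. Put $\Lambda(\lambda)=\log\E e^{\lambda\xi}\in[0,\infty]$ and
\begin{equation}\label{eq:J}
J(y)=\begin{cases}\sup_\lambda\,(\lambda y-\Lambda(\lambda)),&1\le\alpha<2,\\ \min(y^2/2,\ a|y|^\alpha),&0<\alpha<1.\end{cases}
\end{equation}
For a vector $y$, write $J(y)=\sum_iJ(y_i)$.

Our first result is that the mean-field formula holds for \emph{every} nonconstant polynomial $F$ of degree at most $D$. Let
\[
M(t)=\inf\{J(y):\ y\in\R^N,\ |F(y)-\E F(\bx)|>t\}.
\]
For each $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:intro}
(1-\varepsilon)\,M((1-\varepsilon)t)\ \le\ -\log\PP\big(|F(\bx)-\E F(\bx)|>t\big)\ \le\ (1+\varepsilon)\,M((1+\varepsilon)t)
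\end{equation}
whenever the probability is at most $\exp(-C_\varepsilon N^{\alpha/2})$. The constant $C_\varepsilon$ depends only on $\varepsilon$, $D$ and the law of $\xi$. For a tensor of fixed order, the same statement holds for the event $\big|\|AX\|_H-\|A\|_{HS}\big|>t$, with $N=dn$ and
\[
M(t)=\inf\Big\{J(y_1)+\dots+J(y_d):\ \big|\|A(y_1\otimes\cdots\otimes y_d)\|_H-\|A\|_{HS}\big|>t\Big\}.
\]

Our second result covers all small probabilities, with no relation to $N$. For multilinear $F$, it says that \eqref{eq:intro} holds as soon as the probability is at most $e^{-C_\varepsilon}$, provided $M(t)$ is replaced by
\begin{equation}\label{eq:intro2}
\inf_{S\subset[N],\ y\in\R^S}\Big\{J(y)-\log\PP\big(|F(y_S,Y_{S^c})-\E F(\bx)|>t\big)\Big\}.
\end{equation}
Here the $Y_i$ are i.i.d. They may be taken standard Gaussian if $\Lambda(\lambda)\ge\lambda^2/2$ for all $\lambda$, for example if $\xi$ has density proportional to $e^{-a|x|^\alpha}$. For every $\xi$, they may be taken to have the two-point law with the same first three moments as $\xi$. Theorem~\ref{thm:main} gives the formula for general polynomials, which covers symmetric tensors, and for general Borel sets of values. When $1\le\alpha<2$ the whole law of $\xi$ matters, already for sums, so this is more than an invariance principle. With Gaussian $Y_i$, it says that the law enters \eqref{eq:intro2} only through its one-dimensional Cram\'er transform.

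Proposition~\ref{prop:sharp} shows that the threshold $N^{\alpha/2}$ is optimal and that the results depend on $\alpha<2$. Unlike the bounds in \cite{Vershynin,Zhao}, our results are for fixed degree, and they need the asymptotics \eqref{eq:tail} rather than an upper bound on the tails.

\subsection{Related results}
Two-sided estimates for chaoses, up to constants depending on the degree, are due to Lata{\l}a \cite{Latala}, Adamczak and Lata{\l}a \cite{AL}, Kolesko and Lata{\l}a \cite{KL}, and recently Meller \cite{Meller}, who treats variables with regular moment growth. See \cite{GSS} for upper bounds for sub-Weibull polynomials, and \cite{Hu} for symmetric sub-gaussian tensors of arbitrary order. These results do not identify the constant in the exponent.

The theory of nonlinear large deviations of Chatterjee and Dembo \cite{CD}, developed in \cite{Eldan,Yan,Austin,AugeriT}, proves the mean-field formula when the set of gradients has low complexity. Other sufficient conditions involve the Hilbert--Schmidt norm of the interaction \cite{BM,JKR} or combine a Hessian bound with log-concavity \cite{LMY}. The closest work for heavy tails is by Augeri \cite{AugeriH}, following Bordenave and Caputo \cite{BC}. For the density proportional to $e^{-|x|^\alpha}$, she obtains a rate given by an $\ell_\alpha$ variational problem, assuming a uniform deterministic equivalent and a small Lipschitz constant. As she notes, these hypotheses exclude empirical means when $1\le\alpha<2$. Finally, the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO} replaces variables of low influence by Gaussians at the scale of typical fluctuations. We borrow its use of orthogonal ensembles.

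\subsection{Our approach}
To study probabilities near $e^{-p}$, normalize $F-\E F$ in $L_p$ and consider the Gibbs measure with Hamiltonian $p\psi(F)$, where $\psi$ is smooth and bounded. One coordinate can reach size $p^{1/\alpha}$ at cost $O(p)$. This forces each partial derivative of $F$ to have $L_p$ norm $O(p^{-1/\alpha})$. We show that a sparse random sample of the coordinates predicts any polynomial to within about $p^{-1/2}$ times its $L_p$ norm. The local fields $p\psi'(F)\partial_iF$ are therefore predicted to within about $p^{1/2-1/\alpha}$, which tends to zero exactly when $\alpha<2$. Given the sample, we can then replace up to $o(p^{2/\alpha})$ coordinates by their conditional means. This proves the first result.

For the second result we exchange the variables one at a time. Such an exchange is inaccurate at a coordinate with a large local field. We therefore perform it inside an optimization over frozen coordinates in which freezing is slightly discounted. At the optimum few large fields remain, since freezing them would increase the objective.

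Several ingredients are borrowed. Predicting derivatives from a sample goes back to Arora, Karger and Karpinski \cite{AKK}. Conditioning on random coordinates was used for mean-field bounds in \cite{JKR}, and the conditional centering in Proposition~\ref{prop:freeze} follows \cite{CD}. Exchange arguments for free energies appear in \cite{CH}. Section 3 uses standard contraction and hypercontractivity techniques \cite{KW}.

\subsection{Organization}
Section 2 contains the definitions, and Section 3 the moment estimates. Section 4 proves the prediction and freezing inequalities. Section 5 carries out the exchange and relates bounded variables to $\xi$. The main theorem, its form for tensors, and its optimality are proved in Section 6.

\section{The Probabilistic Setting}

We fix $D\in\mathbb N$ and a variable $\xi$ satisfying \eqref{eq:tail}. The symbol $|\cdot|$ denotes the Euclidean norm, $\|\cdot\|_q$ the $L_q$ norm, and $\KL$ the relative entropy.

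The cost $J$ is continuous, positive away from $0$, and satisfies
\begin{equation}\label{eq:Jasym}
J(y)\sim y^2/2\quad(y\to0),\qquad J(y)\sim a|y|^\alpha\quad(|y|\to\infty).
\end{equation}
Only the second relation for $\alpha\ge1$ needs comment. Chernoff's inequality gives the upper bound. For $a'<a$, taking $\lambda$ to be the slope of $a'|x|^\alpha$ at $y$ gives $J(y)\ge a'|y|^\alpha-\log\E e^{a'|\xi|^\alpha}$.

\begin{definition}[Arrays and Block Polynomials]
An \emph{array} is an element $z=(z_{ik})$ of $(\R^D)^N$, with \emph{blocks} $z_i\in\R^D$. Let $\cP$ be the space of real polynomials in $z$ of degree at most $D$ that are affine in each block. We write $\partial_iQ\in\R^D$ for the gradient in block $i$, and $\partial_uQ=\sum_i\langle u_i,\partial_iQ\rangle$. The array equal to $u$ on $S\subset[N]$ and to $z$ elsewhere is denoted $(u_S,z)$. On its own, $u_S$ means $(u_S,0)$.

Let $P_k$ be the monic orthogonal polynomials of $\xi$, and let $s_k=\|P_k(\xi)\|_2>0$. Put
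\[
\varphi(y)=(P_1(y),\dots,P_D(y)),\qquad \chi(y)=(y,y^2,\dots,y^D),
\]
and apply these maps to vectors coordinatewise. Given a polynomial $F$ on $\R^N$ of degree at most $D$, expand it in products of the $P_k(y_i)$ and replace $P_k(y_i)$ by $z_{ik}$ for $k\ge1$. This defines $Q_F\in\cP$ with $F(y)=Q_F(\varphi(y))$.
\end{definition}

\begin{definition}[Cores and Models]
A \emph{core} is a sub-gaussian variable $Y$ with mean $0$, variance $1$, and $\log\E e^{\lambda Y}\le\Lambda(\lambda)$ for all $\lambda$. Let $\Gamma$ be the array whose blocks are independent copies of $(Y,s_2g_2,\dots,s_Dg_D)$, where the $g_k$ are standard Gaussian and all entries are independent. For $S\subset[N]$ and $y\in\R^S$, the \emph{model} of $F$ is the random variable
\[
F^{S,y}=Q_F(\chi(y)_S,\Gamma).
\]
\end{definition}

\begin{remark}
Since $P_1(y)=y$, a multilinear $F$ has $F^{S,y}=F(y_S,Y_{S^c})$. A standard Gaussian is a core if $\alpha<1$, because then $\Lambda=\infty$ away from $0$. By Jensen's inequality it is also a core if $\xi$ is a scale mixture of Gaussians, as the densities proportional to $e^{-a|x|^\alpha}$ are.

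The two-point variable $Y$ with the same first three moments as $\xi$ is always a core. Indeed, let $q$ be the cubic that matches $e^{\lambda x}$ and its derivative at both atoms. The fourth derivative of $e^{\lambda x}$ is nonnegative, so $q(x)\le e^{\lambda x}$, and $\E e^{\lambda Y}=\E q(Y)=\E q(\xi)\le\E e^{\lambda\xi}$.
\end{remark}

\begin{definition}[Exponents]
Fix a core and a nonconstant $F$. For a Borel set $B\subset\R$, put
\begin{gather*}
\cR(B)=-\log\PP(F(\bx)\in B),\qquad \cM(B)=\inf\{J(y):y\in\R^N,\ F(y)\in B\},\\
\cG(B)=\inf_{S,y}\big\{J(y)-\log\PP(F^{S,y}\in B)\big\}.
\end{gather*}
Let $\sigma_p=\|F(\bx)-\E F(\bx)\|_p$ and $B^+=\{s:\operatorname{dist}(s,B)\le\varepsilon\sigma_p\}$. Two set functions $\cR_1,\cR_2$ \emph{agree at level} $(p,\varepsilon)$ if, for every Borel set $B$,
\[
\cR_1(B)\ge\min(\cR_2(B^+),p)-\varepsilon p\qquad\text{and}\qquad \cR_2(B)\ge\min(\cR_1(B^+),p)-\varepsilon p .
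\]
\end{definition}

\begin{definition}[Admissible Arrays]
A random array $\eta$ is \emph{$K$-admissible} if its blocks are independent and centered, and $\|\eta_{ik}\|_s\le Ks^{k/\alpha}$ for all $i,k$ and $s\ge1$. Let $G$ be a standard Gaussian array. Let $W$ be the array of independent symmetric entries with $\PP(|W_{ik}|>t^k)=e^{-t^\alpha}$ for $t\ge0$.
\end{definition}

\begin{remark}
The arrays $\varphi(\bx)$, $\Gamma$, $G$ and $W$ are admissible with constants independent of $N$. Independent centered blocks bounded by $M$ form an $M$-admissible array.
\end{remark}

The constants $C,c>0$ may depend on $D$, on the laws of $\xi$ and $Y$, and on the parameter $K\ge1$ in the hypotheses. The number $p$ is assumed large in terms of these quantities. All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in everything else, in particular in $N$. We set
\[
r=p^{1/\alpha},\qquad \kappa=\min(\tfrac1\alpha-\tfrac12,\tfrac12),\qquad L=(\log p)^{2/\alpha},\qquad T=L^{D+1}.
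\]
Thus $\sqrt p/r\le p^{-\kappa}$, and $T$ is a power of $\log p$.

\section{Moment Estimates for Polynomials}

We first show that one norm controls a polynomial on all admissible arrays. We then bound derivatives and translates in that norm.

\begin{lemma}\label{lem:compare}
Let $Q\in\cP$ and $q\ge2$, and let $\eta$ be $K$-admissible. With $C$ independent of $q$,
\[
\|Q(\eta)\|_q\le C\|Q(W)\|_q,\qquad \|Q(W)\|_q\le C\|Q(\varphi(\bx))\|_q,\qquad \|Q(W)\|_{2q}\le C\|Q(W)\|_q .
\]
\end{lemma}

\begin{proof}
Write $\preceq$ for the convex order on random vectors in $\R^D$. Since $|Q|^q$ is convex in each block, $\|Q(\eta)\|_q$ can only increase when independent blocks are increased in this order. If $\eta'$ is an independent copy of $\eta$, then $s\eta_i+t\eta_i'\preceq\eta_i$ for $s,t\ge0$ with $s+t\le1$. Polynomial interpolation in $(s,t)$ then gives
\begin{equation}\label{eq:interp}
\|Q(s\eta+t\eta')\|_q\le C(s,t)\|Q(\eta)\|_q\qquad(s,t\in\R).
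\end{equation}
For the first two assertions, it therefore suffices to prove $\eta_i\preceq C\zeta$ both for $\zeta=W_1$ and for $\zeta=\varphi(\xi)-\varphi(\xi')$, where $\xi'$ is an independent copy of $\xi$.

Let $f$ be convex. After subtracting an affine function, assume $f\ge0=f(0)$. Put $g(z)=f(z)+f(-z)$ and $\Pi_t=\prod_k[-t^k,t^k]$. We claim that
\begin{equation}\label{eq:box}
\max_{c\Pi_t}g\le e^{C_1t^\alpha}\,\E g(\zeta)\qquad(t\ge t_0).
\end{equation}
For $\zeta=W_1$, Jensen's inequality gives $\E g(\zeta)\ge e^{-t^\alpha}g(t^ke_k)$, and the convex hull of the points $\pm t^ke_k$ contains $\Pi_t/D$. In the other case, $\E g(\zeta)\ge\E g(\varphi(\xi))$. By \eqref{eq:tail}, for each $l\le D$ there is $y_l\in[2lt,(2l+1)t]$ with $g(\varphi(y_l))\le e^{C_1t^\alpha}\E g(\zeta)$. The matrix $(P_k(y_l)/t^k)$ is within $O(1/t)$ of the Vandermonde matrix $((y_l/t)^k)$, whose inverse is uniformly bounded. So the convex hull of the points $\pm\varphi(y_l)$ contains $c\Pi_t$, and \eqref{eq:box} follows.

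For a small constant $\lambda>0$, admissibility gives $\PP(\lambda\eta_i\notin c\Pi_t)\le C\exp(-(4C_1+1)t^\alpha)$. Summing over $t=2^jt_0$ with \eqref{eq:box}, we get $\E g(\lambda\eta_i)\le C\E g(\zeta)$. As $\zeta$ is symmetric, $\E f(\lambda\eta_i)\le C_2\E f(\zeta)$ with $C_2\ge1$. Since $f(z/C_2)\le f(z)/C_2$, this proves $\lambda\eta_i/C_2\preceq\zeta$.

For the last assertion it is enough to treat even integers $q$ and to apply the result twice. Let $w$ be an entry of $W$. For $1\le j\le q$, put $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$. Stirling's formula and the bounds $(q/l)^l\le\binom ql\le(eq/l)^l$ give
\[
\binom{2q}{2j}\E w^{2j}\le C^j\binom q{2j_1}\E w^{2j_1}\binom q{2j_2}\E w^{2j_2}.
\]
Comparing coefficients, we obtain $\E(x+cyw)^{2q}\le(\E(x+yw)^q)^2$ for all real $x,y$. This inequality tensorizes by Minkowski's inequality, so $\|Q(cW)\|_{2q}\le\|Q(W)\|_q$. Now use \eqref{eq:interp}.
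\end{proof}

From now on we write
\[
\|Q\|=\|Q(W)\|_p,\qquad w_i(Q)=\sum_k\|\partial_{ik}Q\|^2,\qquad V_Q(z)^2=\Var Q(z+G).
\]

\begin{lemma}\label{lem:deriv}
Let $Q\in\cP$, and let $\eta$ be $K$-admissible.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\eta'$ is $K$-admissible and the pairs $(\eta_i,\eta_i')$ are independent over $i$. Then $\|\partial_{\eta'}Q(\eta)\|_p\le C\|Q\|$, and $\|Q(\eta+\delta\eta')-Q(\eta)\|_p\le C\delta\|Q\|$ for $0\le\delta\le1$.
\item Both $|\nabla Q(\eta)|$ and $V_Q(\eta)$ have $L_p$ norm at most $C\|Q\|/\sqrt p$.
\item If $Z$ is $M$-admissible with $M\ge1$, then $\|Q(z+Z)-Q(z)\|_q\le C_qM^DV_Q(z)$ for every fixed $z$ and $q\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $t\mapsto Q(\eta+t\eta')$ is bounded in $L_p$ by $C\|Q\|$ on $[0,1]$. Hence so are its coefficients, which proves (a). Take $\eta'=G$ independent of $\eta$. Given $\eta$, the variable $\partial_GQ(\eta)$ is Gaussian with variance $|\nabla Q(\eta)|^2$, and the gradient bound follows. The Gaussian Poincar\'e inequality $V_Q(z)^2\le\E|\nabla Q(z+G)|^2$ gives the rest of (b).

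For (c), note that $V_Q(z)^2$ is the sum of the squared coefficients of $Q(z+\cdot)-Q(z)$. Let $Q'(u)=Q(z+Mu)-Q(z)$. By Lemma~\ref{lem:compare}, $\|Q'(Z/M)\|_q\le C_q\|Q'(W)\|_2\le C_qM^DV_Q(z)$.
\end{proof}

For a deterministic array $u$, let $\tn u$ be the operator norm of $\partial_u$ on $(\cP,\|\cdot\|)$. Taylor's formula gives
\begin{equation}\label{eq:shift}
\|Q(u+\cdot)-Q\|\le(e^{\tn u}-1)\|Q\| .
\end{equation}
By Jensen's inequality, the polynomial $Q(u_S,\cdot)$ in the remaining blocks has norm at most $e^{\tn{u_S}}\|Q\|$.

\begin{lemma}\label{lem:shift}
Let $p'=p/(p-1)$.
\begin{enumerate}[label=(\alph*)]
\item If $u=\E[f\eta]$, where $\eta$ is $K$-admissible and $\|f\|_{p'}\le K$, then $\tn u\le C$.
\item If $|u_{ik}|\le|y_i|^k$ for all $i,k$, and $J(y)\le Kp$, then $\tn u\le C$.
\item For every $u$, we have $\tn u\le C|u|/\sqrt p$ and $\tn u\le C\sum_{i,k}|u_{ik}|r^{-k}$.
\item We have $w_i(Q)\le Cr^{-2}\|Q\|^2$ and $\sum_iw_i(Q)\le p^C\|Q\|^2$.
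\end{enumerate}
\end{lemma}

\begin{proof}
Take $(f,\eta)$ independent of $W$. Then $\partial_uQ(W)=\E[f\,\partial_\eta Q(W)\mid W]$, so (a) follows from H\"older's inequality and Lemma~\ref{lem:deriv}(a). If $|u|=\sqrt p$, the choice $\eta=G$ and $f=\exp(\langle u,G\rangle-p/2)$ has $\|f\|_{p'}\le e$. This gives the first bound in (c).

In (b), the blocks with $|y_i|<1$ have total Euclidean norm at most $C\sqrt p$, by \eqref{eq:Jasym}. For the other blocks, the event that $W_{ik}\ge|y_i|^k$ for all these $i$ and all $k$ has probability at least $e^{-Cp}$. Apply (a) with $f$ its normalized indicator and $\eta_{ik}=c_{ik}W_{ik}$, for suitable $|c_{ik}|\le1$.

The second bound in (c) follows from (b) with $y=re_i$, and it implies the first bound in (d). Finally, iterating Lemma~\ref{lem:compare} gives $\|\partial_{ik}Q\|\le p^C\|\partial_{ik}Q(W)\|_2$. By orthogonality of monomials, $\sum_{i,k}\|\partial_{ik}Q(W)\|_2^2\le C\|Q(W)\|_2^2$.
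\end{proof}

\begin{remark}
The gradient of a polynomial is smaller than the polynomial by a factor $\sqrt p$, while each single partial derivative is smaller by the larger factor $r$. The next section uses this gap.
\end{remark}

\section{Geometry of Gibbs Measures}

In this section and the next, $Q\in\cP$ satisfies $\|Q\|\le K$, and $\psi\in C^2(\R)$ satisfies $|\psi|,|\psi'|,|\psi''|\le K$. For a random array $Z$, define the Hamiltonian and the free energy by
\[
H=p\,\psi\circ Q,\qquad \FE(Z)=\log\E e^{H(Z)}\in[-Kp,Kp].
\]
The Gibbs density $e^{H(Z)-\FE(Z)}$ is at most $e^{2Kp}$. Hence \emph{every $L_p$ bound of Section 3 remains valid under a Gibbs measure}, at the price of a factor $e^{2K}$. We use this without further comment. Jensen's inequality under the two Gibbs measures gives
\begin{equation}\label{eq:lip}
|\FE(Z)-\FE(Z')|\le Cp\,\|Q(Z)-Q(Z')\|_p .
\end{equation}
In particular, by \eqref{eq:shift}, if $\eta$ is $K$-admissible and $\tn u,\tn{u'}\le K$, then
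\begin{equation}\label{eq:lipshift}
|\FE(u+\eta)-\FE(u'+\eta)|\le Cp\,\tn{u-u'} .
\end{equation}

For the rest of the section, $\mu=\bigotimes_i\mu_i$ is the law of a $K$-admissible array whose blocks are bounded by $T$. Put
\[
\Lambda_i(h)=\log\int e^{\langle h,x\rangle}d\mu_i(x),\qquad I_i(m)=\inf\{\KL(\pi\|\mu_i):\ \pi\text{ has mean }m\},
\]
and $I(m_S)=\sum_{i\in S}I_i(m_i)$. By compactness, a finite infimum is attained and $I_i$ is lower semicontinuous. The entropy inequality and Hoeffding's lemma give
\begin{equation}\label{eq:Ilow}
I_i(m)\ge\sup_h\big(\langle h,m\rangle-\Lambda_i(h)\big)\ge\frac{|m|^2}{2T^2}.
\end{equation}

\begin{lemma}\label{lem:means}
If $I(m_S)\le Kp$, then $\tn{m_S}\le C$.
\end{lemma}

\begin{proof}
Let $\pi=f\mu$ be a product measure with mean $m_S$ and $\KL(\pi\|\mu)\le Kp$. Since $\E_\pi(\log f)_+\le Kp+1$, the event $\{f\le e^{2Kp+2}\}$ has $\pi$-probability at least $1/2$. Let $m'$ be the mean of $\pi$ conditioned on this event. Lemma~\ref{lem:shift}(a) gives $\tn{m'}\le C$. The covariance of $\pi$ has operator norm at most $T^2$, so $|m'-m_S|\le2T$. Now apply Lemma~\ref{lem:shift}(c).
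\end{proof}

We now describe the sampling experiment. Let $\theta_0=p^{-\kappa/(4D)}$ and $\theta\in[\theta_0,1/2]$. Take three independent objects: an array $z$ with the Gibbs law $\nu\propto e^H\mu$, an array $z'$ with law $\mu$, and a set $R\subset[N]$ that contains each index independently with probability $\theta$. Put
\[
\omega=(R,z_R),\qquad \zeta=(z'_R,z),\qquad m_i=\E[\zeta_i\mid\omega],\qquad \hat\zeta_i=\E[\zeta_i\mid\omega,(\zeta_j)_{j\ne i}].
\]
For $i\in R$, both $m_i$ and $\hat\zeta_i$ vanish. For $i\notin R$, the vector $\hat\zeta_i$ equals $\hat z_i:=\E[z_i\mid(z_j)_{j\ne i}]$. Define the local fields and the curvature terms by
\[
h_i=\partial_iH(z)=p\psi'(Q(z))\,\partial_iQ(z),\qquad \gamma_i=pT^2|\partial_iQ(z)|^2 .
\]
By Lemma~\ref{lem:deriv}(b),
\begin{equation}\label{eq:field}
\big\||h|\big\|_4\le C\sqrt p,\qquad \Big\|\sum_i\gamma_i\Big\|_2\le CT^2 .
\end{equation}
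If block $i$ of $z$ is replaced by $x$ with $|x|\le T$, then $H$ changes by
\begin{equation}\label{eq:taylor}
\langle h_i,x-z_i\rangle+O(\gamma_i).
\end{equation}

\begin{proposition}[Prediction of the Local Fields]\label{prop:predict}
Let $\Delta=\max_{i\notin R}\big(|\hat\zeta_i-m_i|+|\nabla\Lambda_i(h_i)-m_i|\big)$. Then
\[
\|\Delta\|_2\le p^{-\kappa/2}\qquad\text{and}\qquad \E\sum_i|\hat\zeta_i-m_i|^2\le C\theta^{-D}\frac{N}{r^2}\,p+o(p).
\]
\end{proposition}

\begin{proof}
The array $\tilde z=\theta^{-1}z_R$ and the vectors $v_i=\partial_iH(\tilde z)$ are functions of $\omega$. Given $z$, the blocks of $\tilde z-z$ are independent, centered and bounded by $T/\theta$. By Lemma~\ref{lem:deriv}(b),(c), for every $Q'\in\cP$ and every fixed $q$,
\begin{equation}\label{eq:sample}
\|Q'(\tilde z)-Q'(z)\|_q\le C_q(T/\theta)^D\|Q'\|/\sqrt p .
\end{equation}
Put $\rho_i=|v_i-h_i|+T\gamma_i$ and $\rho=\max_i\rho_i$. We have
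\begin{equation}\label{eq:rho}
\rho_i\le Cp\,|\partial_iQ(\tilde z)-\partial_iQ(z)|+Cp\,|Q(\tilde z)-Q(z)|\,|\partial_iQ(z)|+T\gamma_i .
\end{equation}
Write $w_i=w_i(Q)$, so that $pw_i\le Cp^{-2\kappa}$. By \eqref{eq:sample}, $\|\rho_i\|_q\le C_qT^{D+3}p^{\kappa/4}\sqrt{pw_i}$. Lemma~\ref{lem:shift}(d) gives $\sum_i(pw_i)^{q/2}\le p^C(Cp^{-\kappa})^{q-2}$. Hence, for a sufficiently large constant $q\ge4$,
\begin{equation}\label{eq:rhoq}
\E\rho^q\le\sum_i\E\rho_i^q\le p^{-2\kappa q/3}.
\end{equation}

By \eqref{eq:taylor}, the conditional law of block $i$ is within $C\gamma_i$ in total variation of the exponential tilt of $\mu_i$ by $h_i$. Thus $|\hat z_i-\nabla\Lambda_i(h_i)|\le CT\gamma_i$. The Hessian of $\Lambda_i$ has norm at most $T^2$ everywhere, and at most $C$ on the ball of radius $2/T$. Therefore
\begin{equation}\label{eq:pred}
|\hat z_i-\nabla\Lambda_i(v_i)|+|\nabla\Lambda_i(h_i)-\nabla\Lambda_i(v_i)|\le CT^2\rho_i ,
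\end{equation}
and the factor $T^2$ can be omitted if $|h_i|\le1/T$ and $\rho_i\le1/T$. Conditioning \eqref{eq:pred} on $\omega$ bounds $|m_i-\nabla\Lambda_i(v_i)|$ for $i\notin R$. So $\Delta\le CT^2(\rho+\E[\rho\mid\omega])$, and the first assertion follows.

Conditional expectation is the best predictor in $L_2$. The two forms of \eqref{eq:pred} therefore give
\[
\E\sum_i|\hat\zeta_i-m_i|^2\le C\,\E\sum_i\rho_i^2+CT^6\,\E\rho^2|h|^2+CT^{q+2}\sum_i\E\rho_i^q .
\]
The last two terms are $o(p)$ by \eqref{eq:field} and \eqref{eq:rhoq}. The last two terms of \eqref{eq:rho} contribute at most $C(T/\theta)^{2D}+CT^6=o(p)$ to $\E\sum_i\rho_i^2$. It remains to bound $p^2\,\E|\nabla Q(\tilde z)-\nabla Q(z)|^2$ without losing a power of $T$.

Let $z^\epsilon$ have blocks $(1+\epsilon_j)z_j$, with independent random signs $\epsilon_j$. Given $z$, the variable $Q'(\tilde z)$ is a multilinear polynomial of degree at most $D$ in the independent centered variables $\theta^{-1}\mathbf 1_{j\in R}-1$, whose variances are at most $1/\theta$. Comparing coefficients,
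\[
\E_R\big(Q'(\tilde z)-Q'(z)\big)^2\le\theta^{-D}\Var_\epsilon Q'(z^\epsilon)\le\theta^{-D}\,\E_\epsilon\sum_j\langle z_j,\partial_jQ'(z^\epsilon)\rangle^2 .
\]
Sum this over $Q'=\partial_{ik}Q$ and interchange the two derivatives. We obtain
\[
\E_R|\nabla Q(\tilde z)-\nabla Q(z)|^2\le\theta^{-D}\sum_j|z_j|^2U_j,\qquad U_j=\E_\epsilon\sum_l|\nabla\partial_{jl}Q(z^\epsilon)|^2 .
\]
Lemmas~\ref{lem:deriv}(b) and \ref{lem:shift}(d) give $\|U_j\|_{p/2}\le b:=C/(pr^2)$. Splitting according to whether $U_j\le e^2b$,
\[
\E|z_j|^2U_j\le e^2b\,\E|z_j|^2+T^2be^{2-p}\le Cb\,(\E|z_j|^2+1).
\]
The entropy inequality, applied to $|z|^2/T^2$, gives $\E|z|^2\le CpT^2+CN$. Altogether,
\[
p^2\,\E|\nabla Q(\tilde z)-\nabla Q(z)|^2\le C\theta^{-D}p\,(N+pT^2)/r^2 .
\]
Since $\theta^{-D}T^2p/r^2=o(1)$, the proof is complete.
\end{proof}

\begin{proposition}[The Freezing Inequality]\label{prop:freeze}
We always have $I(m_{[N]})\le2Kp$. If $S\subset[N]$ is a measurable function of $\omega$, and $\eta$ has law $\mu$, then
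\[
\FE(\eta)\le\E\big[\FE(m_S,\eta)-I(m_S)\big]+C\sqrt p\,\Big(\E\sum_{i\in S}|\hat\zeta_i-m_i|^2\Big)^{1/2}+C\theta p .
\]
Here $\FE(m_S,\eta)$ is computed with $m_S$ held fixed.
\end{proposition}

\begin{proof}
Let $\nu_\omega$ be the law of $\zeta$ given $\omega$. Its density with respect to $\mu$ is at most $e^{2Kp}$. Since $\mu$ is a product measure,
\[
\KL(\nu\|\mu)\ge\E\,\KL(\nu_\omega\|\mu),\qquad \KL(\nu_\omega\|\mu)\ge I(m_S)+\KL(\nu_\omega^{S^c}\|\mu^{S^c}),
\]
where superscripts denote marginals. This proves the first assertion. We also have $\FE(\eta)=\E H(z)-\KL(\nu\|\mu)$, while the Gibbs variational principle gives
\[
\FE(m_S,\eta)\ge\E[H(m_S,\zeta)\mid\omega]-\KL(\nu_\omega^{S^c}\|\mu^{S^c}).
\]
So it suffices to bound $\E H(z)-\E H(m_S,\zeta)$ by the two error terms.

Given $z$, the blocks of $\zeta-(1-\theta)z$ are independent, centered and bounded by $2T$. Compare both $Q(\zeta)$ and $Q(z)$ with $Q((1-\theta)z)$ using Lemma~\ref{lem:deriv}. This gives
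\[
\E|H(z)-H(\zeta)|\le C\theta p+CT^D\sqrt p\le C\theta p .
\]

Next, let $\zeta^t=t\zeta+(1-t)(m_S,\zeta)$ and $h_i^t=\partial_iH(\zeta^t)$. Then
\[
H(\zeta)-H(m_S,\zeta)=\int_0^1\sum_{i\in S}\Big(\langle\hat\zeta_i-m_i,h_i^t\rangle+\langle\zeta_i-\hat\zeta_i,h_i^t\rangle\Big)dt .
\]
Given $\omega$, the shift $(1-t)m_S$ is deterministic and is controlled by Lemma~\ref{lem:means}. Hence \eqref{eq:shift}, Lemma~\ref{lem:deriv}(b) and the density bound give $\E[|\nabla Q(\zeta^t)|^2\mid\omega]\le C/p$. By the Cauchy--Schwarz inequality, the first inner products contribute at most $C\sqrt p\,(\E\sum_{i\in S}|\hat\zeta_i-m_i|^2)^{1/2}$ in expectation.

Setting block $i$ of $\zeta^t$ to zero changes $h_i^t$ by at most $CpT|\partial_iQ(\zeta^t)|^2$. After this change, $h_i^t$ depends only on $\omega$ and $(\zeta_j)_{j\ne i}$, so it is orthogonal to $\mathbf 1_{i\in S}(\zeta_i-\hat\zeta_i)$. The second inner products therefore contribute at most $CT^2\le C\theta p$.
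\end{proof}

\begin{remark}
The sample $\omega$ may contain far more than $p$ bits of information. This costs nothing, because we use the chain rule for entropy and never count the possible gradients.
\end{remark}

\section{Analysis of the Free Energy}

When $N$ is large compared with $r^2$, we cannot freeze every block. The next result shows that the blocks left unfrozen can be exchanged for any others of slightly larger covariance.

\begin{proposition}[The Exchange Inequality]\label{prop:exchange}
Let $\eta$ and $\tilde\eta$ be $K$-admissible arrays, each with i.i.d.\ blocks bounded by $T$. Suppose that $\Cov\eta_1\ge K^{-1}\mathrm{Id}$ and $\Cov\tilde\eta_1\ge\Cov\eta_1+K^{-1}\mathrm{Id}$. Let $I$ be the cost associated with $\eta$. Then there are $S$ and $m_S$ with $|S|\le r^2$, $I(m_S)\le Cp$ and
\[
\FE(\eta)\le\FE(m_S,\tilde\eta)-I(m_S)+o(p).
\]
\end{proposition}

\begin{proof}
Let $\Lambda_\eta$ and $\Lambda_{\tilde\eta}$ be the log-Laplace transforms of one block. Put $\tau=T^{-2}$ and $\tau'=\tau/(4K)$. On the ball of radius $\tau$, the Hessians of these functions are within $O(1/T)$ of the covariances. Using convexity outside that ball, we get
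\begin{equation}\label{eq:small}
\Lambda_\eta(h)\le\Lambda_{\tilde\eta}(h)\ \text{ if }|h|\le\tau,\qquad |\nabla\Lambda_\eta(h)|\ge2\tau'\ \text{ if }|h|>\tau .
\end{equation}
Take $\eta$ and $\tilde\eta$ independent. For $U\subset[N]$, let $\eta^U=(\tilde\eta_U,\eta)$ and
\[
\Phi(U)=\max\Big\{\FE(m_S,\eta^U)-\Big(1-\frac1T\Big)I(m_S):\ S\subset[N],\ \tau'\le|m_i|\le T\text{ for }i\in S\Big\}.
\]
The maximum exists by compactness. Comparison with $S=\emptyset$ shows that a maximizer has $I(m_S)\le Cp$, and so $|S|\le CT^6p\le r^2$ by \eqref{eq:Ilow}. Since $\Phi(\emptyset)\ge\FE(\eta)$, it suffices to prove that $\Phi([N])\ge\Phi(\emptyset)-o(p)$.

\emph{Step 1: at a maximizer, few fields are large.} Fix $U$ and a maximizer $(S,m_S)$, and let $E=[N]\setminus(U\cup S)$. By Lemma~\ref{lem:means}, the polynomial $Q(m_S,\cdot)$ has norm at most $C$. Run the sampling experiment for this polynomial and the blocks $(\eta_i^U)_{i\notin S}$, with $\theta=\theta_0$. Call the resulting conditional means $m_i'$, and put
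\[
S'=\{i\in E:\ |m_i'|\ge\tau'\}.
\]
By \eqref{eq:Ilow}, $|S'|\le CT^6I(m'_{S'})\le CT^6p$. The first error term in Proposition~\ref{prop:freeze} is thus at most $CT^3p\|\Delta\|_2\le\theta_0p$, and
\[
\FE(m_S,\eta^U)\le\E\big[\FE(m_S,m'_{S'},\eta^U)-I(m'_{S'})\big]+C\theta_0p .
\]
On the other hand, maximality gives, for every $\omega$,
\[
\FE(m_S,m'_{S'},\eta^U)-(1-1/T)\,I(m'_{S'})\le\FE(m_S,\eta^U).
\]
Hence $\E I(m'_{S'})\le CT\theta_0p$ and $\E|S'|\le CT^7\theta_0p$.

Let $n_*$ be the number of $i\in E$ with $|h_i|>\tau$, so that $n_*\le|h|^2/\tau^2$. If $\Delta\le\tau'$, then every such $i$ outside $R$ belongs to $S'$, by \eqref{eq:small}. Since $R$ is independent of $h$, Proposition~\ref{prop:predict} and \eqref{eq:field} give
\begin{equation}\label{eq:few}
(1-\theta_0)\,\E n_*\le\E|S'|+\frac{\E|h|^2\Delta}{\tau^2\tau'}\le CT^7\theta_0p .
\end{equation}

\emph{Step 2: one exchange.} Let $i\in E$. Integrate over block $i$ first, and use \eqref{eq:taylor} and Jensen's inequality:
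\[
\FE(m_S,\eta^{U\cup\{i\}})-\FE(m_S,\eta^U)\ge\E\big[\Lambda_{\tilde\eta}(h_i)-\Lambda_\eta(h_i)-C\gamma_i\big].
\]
We have $\Lambda_{\tilde\eta}\ge0$ and $\Lambda_\eta(h)\le T|h|$. Together with \eqref{eq:small}, this gives
\[
\Phi(U\cup\{i\})\ge\Phi(U)-\ell_i,\qquad \ell_i=\E\big[T|h_i|\mathbf 1_{|h_i|>\tau}+C\gamma_i\big].
\]
For $i\in S\setminus U$, the same inequality holds with $\ell_i=0$. Put $c_0=\kappa/(10D)$. By \eqref{eq:field} and \eqref{eq:few},
\[
\sum_{i\notin U}\ell_i\le T(\E n_*)^{1/2}(\E|h|^2)^{1/2}+CT^2\le p^{1-c_0}.
\]
Applying \eqref{eq:shift} to the derivatives $\partial_{ik}Q$, we also get $\ell_i\le T^3\E|h_i|^2+C\E\gamma_i\le p^3w_i$, where $w_i=w_i(Q)$.

\emph{Step 3: the order of the exchanges.} Let $g(s)=\min(p^3,p^{1-c_0}/s)$. The last two bounds show that for each $U\ne[N]$ there is $i\notin U$ with
\[
\ell_i\le w_i\,g\Big(\sum_{j\notin U}w_j\Big).
\]
Start from $U=\emptyset$ and add such indices one at a time. The function $g$ is nonincreasing and $\sum_jw_j\le p^C$. So the total loss is at most $\int_0^{p^C}g(s)\,ds=O(p^{1-c_0}\log p)=o(p)$.
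\end{proof}

The next three lemmas connect bounded arrays with $\xi$ and $J$. Let $\bar\xi$ have the law of $\xi$ conditioned on $|\xi|\le L$, and put $b^\circ=\E\varphi(\bar\xi)$. Let $\eta^\circ$ have independent blocks distributed as $\varphi(\bar\xi)-b^\circ$. This array is $C$-admissible and its blocks are bounded by $T$. We call a quantity \emph{negligible} if it decays faster than every power of $p$. Since $L^\alpha=\log^2p$, both $\PP(|\xi|>L)$ and $b^\circ$ are negligible.

\begin{lemma}[Truncation]\label{lem:trunc}
There are $S$ and $y\in\R^S$ with $J(y)\le Cp$ such that
\[
\FE(\eta^\circ)-o(p)\le\FE(\varphi(\bx))\le\FE(\chi(y)_S,\eta^\circ)-J(y)+o(p).
\]
\end{lemma}

\begin{proof}
Let $E=\{i:w_i>p^{-2D/\alpha-4}\}$, where $w_i=w_i(Q)$. Then $|E|\le p^C$. Couple the variables so that $\bar\xi_i=\xi_i$ whenever $|\xi_i|\le L$. Put $Z=(\varphi(\bx)_E,\eta^\circ)$ and $Z'=\varphi(\bx)-Z$. The blocks of $Z'$ are centered and vanish on $E$. Their $L_2$ norms are negligible, and their $L_p$ norms are at most $Cp^{D/\alpha}$.

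Let $R$ be a uniformly random subset of $[N]$. Since $Q$ is affine in each block,
\[
Q(Z+Z')-Q(Z)=2\int_0^1\E_R\sum_{i\in R}\Big\langle Z_i',\ \partial_iQ\big(2(Z+tZ')_{R^c}\big)\Big\rangle\,dt .
\]
Given $R$ and the blocks outside $R$, the summands are independent and centered. Rosenthal's inequality \cite{JSZ} states that such variables $X_i$ satisfy
\[
\Big\|\sum_iX_i\Big\|_p\le Cp\Big[\Big(\sum_i\E X_i^2\Big)^{1/2}+\Big(\sum_i\E|X_i|^p\Big)^{1/p}\Big].
\]
With Lemma~\ref{lem:compare}, it gives
\[
\|Q(Z+Z')-Q(Z)\|_p\le Cp\max_i\big\||Z_i'|\big\|_2\Big(\sum_iw_i\Big)^{1/2}+Cp^{1+D/\alpha}\Big(\sum_{i\notin E}w_i^{p/2}\Big)^{1/p}=o(1).
\]
By \eqref{eq:lip}, $\FE(\varphi(\bx))=\FE(Z)+o(p)$.

Now condition on $S=\{i\in E:|\xi_i|>L\}$ and $y=(\xi_i)_{i\in S}$, and let $\Psi(S,y)$ be the conditional free energy of $Z$. Conditionally, $Z$ has the law of $\varphi(y)_S+b^\circ\mathbf 1_{E\setminus S}+\eta^\circ_{S^c}$. Also $|P_k(y_i)-y_i^k|\le C|y_i|^k/L$. Hence Lemma~\ref{lem:shift} and \eqref{eq:lipshift} give
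\[
\Psi(S,y)=\FE(\chi(y)_S,\eta^\circ)+o(p)\qquad\text{if }J(y)\le Cp .
\]
The lower bound follows because $\PP(S=\emptyset)\to1$.

For fixed $\delta\in(0,1/2)$, the quantity $\E e^{(1-\delta)J(\xi)}\mathbf 1_{|\xi|>L}$ is negligible, by \eqref{eq:tail} and \eqref{eq:Jasym}. So $\E e^{(1-\delta)J(y)}\le2$ for large $p$. Since $e^{\FE(Z)}=\E e^{\Psi(S,y)}$, some realization satisfies $\FE(Z)\le\Psi(S,y)-(1-\delta)J(y)+1$. This forces $J(y)\le Cp$, and it gives the upper bound with an extra error $C\delta p$. Finally, $\delta$ was arbitrary.
\end{proof}

\begin{lemma}[From Means to Points]\label{lem:round}
Let $\eta$ be $K$-admissible, with i.i.d.\ blocks bounded by $T$ and associated cost $I$. Suppose that $\E\eta_{11}^2\le1+r^{-2}$, and that for some $|b|\le r^{-2}$,
\[
\log\E e^{\lambda(\eta_{11}+b)}\le\Lambda(\lambda)+r^{-2}\qquad(\lambda\in\R).
\]
If $|S|\le r^2$ and $I(m_S)\le Kp$, then some $y\in\R^S$ satisfies $J(y)\le I(m_S)+o(p)$ and $\tn{m_S-\chi(y)_S}=o(1)$.
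\end{lemma}

\begin{proof}
By \eqref{eq:Ilow}, $|m_S|^2\le CT^2p$. If $\alpha\ge1$, take $y_i=m_{i1}+b$. Then \eqref{eq:Ilow} gives $J(y_i)\le I_i(m_i)+r^{-2}$, and $\sum_i|y_i-m_{i1}|\le1$.

If $\alpha<1$, take $y_i=m_{i1}$ when $|m_{i1}|\le T^{-2}$, and $y_i=0$ otherwise. For $|\lambda|\le T^{-2}$ we have $\log\E e^{\lambda\eta_{11}}\le(1+o(1))\lambda^2/2$. Taking $\lambda=y_i$ gives $J(y_i)\le(1+o(1))I_i(m_i)$. Moreover, $\sum_i|y_i-m_{i1}|\le CT^4p=o(r)$.

In both cases, for $k\ge2$,
\[
\sum_{i\in S}\big(|m_{ik}|+|y_i|^k\big)\le CrT\sqrt p+CT^{D+2}p=o(r^2).
\]
Lemma~\ref{lem:shift}(c) finishes the proof.
\end{proof}

\begin{remark}
The array $\eta^\circ$ satisfies these hypotheses with $b=\E\bar\xi$, because $\E e^{\lambda\bar\xi}\le e^{\Lambda(\lambda)}/\PP(|\xi|\le L)$.
\end{remark}

\begin{lemma}[Planting]\label{lem:plant}
If $y\in\R^S$ and $J(y)\le Kp$, then
\[
\FE(\varphi(\bx))\ge\FE(\chi(y)_S,\varphi(\bx))-J(y)-o(p).
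\]
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. For each $x\in\R$ we construct a law $\pi_x$ whose entropy relative to the law of $\xi$ is at most $(1+C\delta)J(x)$. The thresholds $x_0$ and $x_1$ below depend on $\delta$.

\emph{Small $x$.} Choose a bounded $g$ with $\E g(\xi)=0$ and $\|g(\xi)-\xi\|_2\le\delta$. For $|x|\le x_0$, let $\pi_x$ have density $1+xg$. If $x_0$ is small, the entropy bound follows from \eqref{eq:Jasym}. By orthogonality, $|\E_{\pi_x}\varphi-\chi(x)|\le C\delta|x|$.

\emph{Large $x$.} For $|x|\ge x_1$, condition $\xi$ to lie between $x$ and $(1+\delta)x$. If $x_1$ is large, the entropy bound follows from \eqref{eq:tail} and \eqref{eq:Jasym}. Also $|P_k-x^k|\le C\delta|x|^k$ on the support of $\pi_x$.

\emph{Intermediate $x$.} Let $j(x)$ be the infimum of the entropy over bounded densities with mean $x$. This function is finite and convex on $\R$. Its Legendre transform is $\Lambda$, as one sees from the densities proportional to $e^{\lambda\xi}\mathbf 1_{|\xi|\le M}$. Hence $j$ is the Legendre transform of $\Lambda$, which is $J$ for $\alpha\ge1$ and $0$ for $\alpha<1$. By compactness, for $x_0<|x|<x_1$ we can choose $\pi_x$ from a finite family of bounded densities so that the entropy bound holds and the mean is within $\delta|x|$ of $x$.

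Give the variables $\xi_i$, $i\in S$, the independent laws $\pi_{y_i}$. Independently, give the remaining variables the Gibbs law for the Hamiltonian $H(\chi(y)_S,\varphi(\cdot))$. Let $\E'$ denote the resulting expectation. The Gibbs variational principle gives
\[
\FE(\varphi(\bx))\ge\FE(\chi(y)_S,\varphi(\bx))-(1+C\delta)J(y)-Kp\,\E'\big|Q(\varphi(\bx))-Q(\chi(y)_S,\varphi(\bx))\big| .
\]
Condition on the $\xi_i$ with $|y_i|\ge x_1$. Then $\varphi(\bx)_S=\chi(y)_S+u+Z$, where $u$ is deterministic, and $Z$ is $C_\delta$-admissible and independent of the variables outside $S$.

Lemma~\ref{lem:shift} gives $\tn u\le C\delta+C_\delta p/r^2$. Indeed, the Euclidean bound in (c) handles the small indices. Part (b) handles the large indices and the first entries at the intermediate indices. The remaining entries number at most $C_\delta p$, have $k\ge2$, and are bounded by $C_\delta$, so the second bound in (c) applies.

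By \eqref{eq:shift} and Lemma~\ref{lem:deriv}(b),(c), the expectation $\E'$ above is at most $C\delta+C_\delta(p/r^2+p^{-1/2})$. Let $p\to\infty$ and then $\delta\to0$.
\end{proof}

\section{The Main Theorem}

We now combine the estimates for free energies and convert them into estimates for probabilities.

\begin{theorem}\label{thm:main}
Let $\xi$ satisfy \eqref{eq:tail} with $0<\alpha<2$, let $Y$ be a core, and let $D\in\mathbb N$ and $\varepsilon\in(0,1)$. There is $C_\varepsilon$, depending only on these data, such that the following holds for every $N$ and every nonconstant polynomial $F$ on $\R^N$ of degree at most $D$.
\begin{enumerate}[label=(\roman*)]
\item If $p\ge C_\varepsilon N^{\alpha/2}$, then $\cR$ and $\cM$ agree at level $(p,\varepsilon)$.
\item If $p\ge C_\varepsilon$, then $\cR$ and $\cG$ agree at level $(p,\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize so that $\E F(\bx)=0$ and $\sigma_p=1$. By Lemma~\ref{lem:compare}, $Q=Q_F$ satisfies $\|Q\|\le C$. Given $B$, choose by mollification a smooth $\psi:\R\to[-1,0]$ that equals $0$ on $B$ and $-1$ outside $B^+$, with $|\psi'|,|\psi''|\le C\varepsilon^{-2}$. Put
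\[
Z_{\cR}=\FE(\varphi(\bx)),\qquad Z_{\cM}=\sup_{y\in\R^N}\big[H(\varphi(y))-J(y)\big],\qquad Z_{\cG}=\sup_{S,y}\big[\FE(\chi(y)_S,\Gamma)-J(y)\big].
\]
For each $\mathcal X\in\{\cR,\cM,\cG\}$,
\[
e^{-\mathcal X(B)}\le e^{Z_{\mathcal X}}\le e^{-\mathcal X(B^+)}+e^{-p}.
\]
It is therefore enough to show that $Z_\cR=Z_\cM+o(p)$ when $N/r^2\to0$, and that $Z_\cR=Z_\cG+o(p)$ when $p\to\infty$. All free energies lie in $[-p,0]$, so only points of total cost at most $2p$ play a role below.

\emph{Proof of (i).} Suppose that $N/r^2\to0$. We first note that
\begin{equation}\label{eq:phichi}
\tn{\varphi(y)-\chi(y)}=o(1)\qquad\text{if }J(y)\le2p .
\end{equation}
The blocks with $|y_i|>L$ contribute $O(1/L)$, by Lemma~\ref{lem:shift}(b). In the other blocks the first entries agree. The remaining entries differ by at most $CN+CL^Dp=o(r^2)$ in total, because at most $Cp$ indices have $|y_i|\ge1$. So Lemma~\ref{lem:shift}(c) gives \eqref{eq:phichi}.

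Lemma~\ref{lem:plant} with $S=[N]$, together with \eqref{eq:phichi} and \eqref{eq:lipshift}, gives $Z_\cR\ge Z_\cM-o(p)$.

For the converse, take $(S,y)$ from Lemma~\ref{lem:trunc} and fix $\theta\in(0,1/2)$. Apply Proposition~\ref{prop:freeze} to $Q(\chi(y)_S,\cdot)$ and $\eta^\circ$, freezing all blocks in $S^c$. The second bound in Proposition~\ref{prop:predict} shows that, for some $m$,
\[
Z_\cR\le H(\chi(y)_S,m)-J(y)-I(m_{S^c})+C\theta p+o(p).
\]
By Lemma~\ref{lem:round}, \eqref{eq:phichi} and \eqref{eq:lipshift}, the right side is at most $Z_\cM+C\theta p+o(p)$. Let $\theta\to0$.

\emph{Proof of (ii).} Fix a small $\delta>0$. Let $\bar\Gamma_i$ equal $\Gamma_i$ if $|\Gamma_i|\le M$, and $\E[\Gamma_i\mid|\Gamma_i|>M]$ otherwise. Since $\Gamma_i$ is sub-gaussian and $\alpha<2$, we can fix $M$ so large that $\Gamma-\bar\Gamma$ is $\delta^2$-admissible. Put $\Gamma^\pm=(1\pm\delta)\bar\Gamma$. By Lemma~\ref{lem:deriv}(a), Lemma~\ref{lem:shift}(b) and \eqref{eq:lip},
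\begin{equation}\label{eq:pm}
|\FE(\chi(y)_S,\Gamma^\pm)-\FE(\chi(y)_S,\Gamma)|\le C\delta p\qquad\text{if }J(y)\le2p,
\end{equation}
with $C$ independent of $\delta$.

Let $\Sigma=\operatorname{diag}(s_k^2)$. Then $\Cov\eta_1^\circ=\Sigma+o(1)$ and $\Cov\Gamma_1^\pm=(1\pm2\delta)\Sigma+O(\delta^2)$. So Proposition~\ref{prop:exchange} applies to the pairs $(\eta^\circ,\Gamma^+)$ and $(\Gamma^-,\eta^\circ)$, with $K$ depending on $\delta$. Lemma~\ref{lem:round} applies to $\Gamma^-$ with $b=0$, because $\Gamma^-_{11}\preceq Y$ in the convex order and $Y$ is a core.

Take $(S,y)$ from Lemma~\ref{lem:trunc}. Apply Proposition~\ref{prop:exchange} to $Q(\chi(y)_S,\cdot)$ and the first pair, followed by Lemma~\ref{lem:round}. We obtain $S'\subset S^c$ and $y'\in\R^{S'}$ with
\[
Z_\cR\le\FE(\chi(y)_S,\chi(y')_{S'},\Gamma^+)-J(y)-J(y')+o(p)\le Z_\cG+C\delta p+o(p).
\]

Conversely, take any $(S,y)$ with $J(y)\le2p$. Using \eqref{eq:pm} and the second pair in the same way, we obtain $S'$ and $y'$ with
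\begin{align*}
\FE(\chi(y)_S,\Gamma)-C\delta p&\le\FE(\chi(y)_S,\chi(y')_{S'},\eta^\circ)-J(y')+o(p)\\
&\le\FE(\chi(y)_S,\chi(y')_{S'},\varphi(\bx))-J(y')+o(p)\\
&\le Z_\cR+J(y)+o(p).
\end{align*}
The second line is the lower bound of Lemma~\ref{lem:trunc}, and the third is Lemma~\ref{lem:plant}. Thus $|Z_\cR-Z_\cG|\le C\delta p+o(p)$. Let $\delta\to0$.
\end{proof}

\begin{remark}
The inequality $\log\E e^{\lambda Y}\le\Lambda(\lambda)$ was used only for the second pair. The upper bound on probabilities in (ii) therefore holds with Gaussian $Y$ for every law satisfying \eqref{eq:tail}.
\end{remark}

For two-sided tails the scale $\sigma_p$ can be eliminated. This gives \eqref{eq:intro} and the statements about tensors.

\begin{corollary}\label{cor:tails}
Let $\xi,Y,D,\varepsilon$ and $F$ be as in Theorem~\ref{thm:main}. For $t>0$, define $B_t$ in either of two ways:
\begin{enumerate}[label=(\alph*)]
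\item $B_t=\{s:|s-\E F(\bx)|>t\}$;
\item $B_t=\{s:|\sqrt{s_+}-\bar f|>t\}$, where $\bar f=(\E F(\bx))^{1/2}$ and $F(\bx)=\|AX\|_H^2$. Here $X=x_1\otimes\cdots\otimes x_d$ with $\bx=(x_1,\dots,x_d)$, or $X=\bx^{\otimes d}$, and $D=2d$.
\end{enumerate}
There is $C_\varepsilon$, independent of $N$, $F$ and $t$, such that $\cR(B_t)\ge C_\varepsilon N^{\alpha/2}$ implies
\[
(1-\varepsilon)\,\cM(B_{(1-\varepsilon)t})\le\cR(B_t)\le(1+\varepsilon)\,\cM(B_{(1+\varepsilon)t}).
\]
If $\cR(B_t)\ge C_\varepsilon$, the same inequalities hold with $\cG$ in place of $\cM$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:compare} gives $\sigma_{2q}\le C\sigma_q$ for $q\ge2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\PP\big(|F(\bx)-\E F(\bx)|>\sigma_q/2\big)\ge e^{-C_0q}.
\end{equation}
The variable $F(\bx)$ is unbounded, so $p=2\cR(B_t)$ is finite.

In case (a), apply \eqref{eq:PZ} with $q=p/(4C_0)$. It gives $\sigma_q<2t$, and hence $\sigma_p\le Ct$. Use Theorem~\ref{thm:main} at level $(p,\varepsilon')$, with $\varepsilon'$ small in terms of $\varepsilon$. Then
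\begin{equation}\label{eq:incl}
B_t^+\subset B_{(1-\varepsilon)t},\qquad B_{(1+\varepsilon)t}^+\subset B_t .
\end{equation}
Agreement now gives $\cM(B_{(1-\varepsilon)t})\le(1+2\varepsilon')\cR(B_t)$ and $\cM(B_{(1+\varepsilon)t})\ge(1-2\varepsilon')\cR(B_t)$. The argument for $\cG$ is identical.

In case (b), every $s\ge0$ with $|s-\bar f^2|>t(2\bar f+t)$ lies in $B_t$. So the same argument gives $\sigma_p\le Ct(\bar f+t)$. Suppose that $s\notin B_t$ and $|s-s'|\le\delta t(\bar f+t)$. Then $|\sqrt{s_+}-\sqrt{s'_+}|$ is at most $3\delta t$ if $t\le\bar f/2$, and at most $\sqrt{3\delta}\,t$ otherwise. Thus \eqref{eq:incl} holds again for small $\varepsilon'$, and we conclude as before.
\end{proof}

Both restrictions are needed already for bilinear forms, that is, for linear functionals of $x_1\otimes x_2$.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $N=2n$ and $\bx=(x_1,x_2)$.
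\begin{enumerate}[label=(\alph*)]
\item Let $\xi$ satisfy \eqref{eq:tail} with $0<\alpha<2$. Let $n$ be a power of $2$, let $\sqrt n\,U$ be an $n\times n$ Hadamard matrix, and let $F=\langle x_1,Ux_2\rangle$. There are $\varepsilon,c,C>0$, independent of $n$, such that $\cR$ and $\cM$ do not agree at level $(p,\varepsilon)$ for any $p\in[C,cN^{\alpha/2}]$.
\item Let $\xi$ have variance one and be a mixture of two centered Gaussians with different positive variances, so that \eqref{eq:tail} holds with $\alpha=2$. Let $J$ be its Cram\'er transform, let $Y$ be Gaussian, and let $F=\langle x_1,x_2\rangle$. There are $s,\varepsilon>0$ such that, for $t=sn$ and all large $n$, we have $\cR(B_t)\asymp N$ and
\[
\cR(B_t)<(1-\varepsilon)\,\cG(B_{(1-\varepsilon)t})\le(1-\varepsilon)\,\cM(B_{(1-\varepsilon)t}),
\]
where $B_t=\{u:|u|>t\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\E|\nabla F(\bx)|^2=2n$, Lemmas~\ref{lem:compare} and \ref{lem:deriv}(b) give $\sigma_p\ge c\sqrt{pn}$.

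Let $p\le n^{\alpha/2}$ and $J(y_1)+J(y_2)\le p$. Split each $y_l$ into its entries of modulus below $1$ and the rest. The first part has Euclidean norm at most $C\sqrt p$. The second has $\ell_\alpha$ quasi-norm, and hence Euclidean norm, at most $Cr$. The three terms of $F(y_1,y_2)$ that involve a first part are therefore $O(r\sqrt p)$. If $\alpha<1$, the fourth term is at most $Cr^2/\sqrt n\le Cr$. If $\alpha\ge1$, the Riesz--Thorin theorem bounds it by $Cr^2n^{1/2-1/\alpha}\le Cr\sqrt p$. Hence
\begin{equation}\label{eq:mfsmall}
\sup\{|F(y)|:J(y)\le p\}\le C(r/\sqrt n)\,\sigma_p .
\end{equation}
By \eqref{eq:PZ} with $q=p/(2C_0)$, there is $c_1\in(0,1)$ such that $B=\{u:|u|>c_1\sigma_p\}$ has $\cR(B)\le p/2$. Take $\varepsilon=c_1/2$. If $p/n^{\alpha/2}$ is small enough, \eqref{eq:mfsmall} gives $\cM(B^+)\ge p$. This contradicts agreement.

(b) Here $J(y)\ge cy^2$. Thus $\lambda yy'\le J(y)+J(y')$ and $\lambda^2y^2/2\le J(y)$ for all $|\lambda|\le\lambda_0$, with some $\lambda_0\in(0,1)$. Treating the $n$ products separately, we get
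\[
e^{-J(y)}\,\E e^{\lambda F^{S,y}}\le(1-\lambda^2)^{-n/2}\qquad\text{for all }S,y\text{ and }|\lambda|\le\lambda_0 .
\]
So $\cG(B_{sn})\ge n\Theta(s)-\log2$, where
\[
\Theta(s)=\max_{|\lambda|\le\lambda_0}\Big(\lambda s+\tfrac12\log(1-\lambda^2)\Big)=\frac{s^2}2-\frac{s^4}4+O(s^6).
\]
By Cram\'er's theorem, $\cR(B_{sn})/n$ tends to $s^2/2-((\E\xi^4)^2-3)s^4/24+O(s^6)$. Since $\E\xi^4>3$, this limit is positive and smaller than $\Theta(s)$ for small $s>0$. As $\Theta$ is continuous, the first inequality holds for small $\varepsilon$. The second follows by taking $S=[N]$.
\end{proof}

\section{Conclusion}

For i.i.d.\ coordinates with Weibull tails heavier than Gaussian, the tail exponent of a polynomial of fixed degree can be described without any hypothesis on its coefficients.

\subsection{Summary of contributions}
All statements assume \eqref{eq:tail} with $0<\alpha<2$ and a bounded degree.
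\begin{itemize}
\item \textbf{Mean field.} When the exponent is much larger than $N^{\alpha/2}$, it is given by a deterministic variational problem over $\R^N$. The threshold is optimal.
\item \textbf{All small probabilities.} In general, the exponent is obtained by planting some coordinates at cost $J$ and replacing the others by Gaussian and two-point variables.
\item \textbf{Tensors.} The formulas hold for each Euclidean function of a simple or symmetric tensor. They remain valid through every change of regime, up to factors $1+o(1)$ in the exponent and the deviation.
\end{itemize}

\subsection{Future directions}
\begin{itemize}
\item \textbf{Growing order.} Our constants depend on $d$. We do not know how fast $d$ may grow with $n$ while the mean-field formula remains valid for all Euclidean functions.
\item \textbf{The remaining probability.} Part (ii) of Theorem~\ref{thm:main} is a reduction, and we do not evaluate the probability in $\cG$. By the central limit theorem, every Gaussian polynomial is a limit of polynomials in $\bx$. An explicit formula for all $N$ would therefore have to cover all Gaussian polynomials as well.
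\item \textbf{Other tails.} Our proofs use a polynomial gap between $\|\xi\|_p$ and $\sqrt p$. It is natural to ask whether $\|\xi\|_p/\sqrt N\to\infty$ suffices for a mean-field formula whenever the moments of $\xi$ grow regularly.
\end{itemize}

\end{document}
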